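# Private Evaluation of Vector-Valued Black Boxes: Tight Bounds in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy wrapper is given a dataset and an arbitrary black-box algorithm with outputs in the grid $\{-X,\dots,X\}^d$. It must privately release a point in the convex hull of the outputs obtained by deleting at most $\lambda$ records. We show that under pure differential privacy the optimal $\lambda$ is $\approx d^2\log X/\varepsilon$, up to a factor $O(\log^2 d)$. This also determines the pure-private sample complexity of finding a point in the convex hull, which [Beimel et al., COLT 2019] placed between $d\log X$ and $d^4\log X$. We further show that if the hull may be symmetrized and dilated by $O(d)$, then approximate privacy allows $\lambda$ to be nearly linear in $d$. This is again optimal, and it is impossible with pure privacy.

## 1 Introduction

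Most learning algorithms are written without privacy in mind, and many are too complicated for anyone to bound the influence of one training example on their output. A curator of sensitive data would like to run such an algorithm as a black box and publish a model that is about as good. The privacy guarantee should hold whatever the box does.

**Definition 1.1** ([DMNS06])**.** Datasets are finite sets of records, and two datasets are *neighbors* if one is obtained by adding a record to the other. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(S)\in E]\le e^{\varepsilon}\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. Privacy is *pure* if $\delta=0$ and *approximate* otherwise.

Let $f$ be a black box that maps datasets to parameter vectors in $\mathbb R^d$, and let
$$H_\lambda(S)=\operatorname{conv}\{f(T): T\subseteq S,\ |S\setminus T|\le\lambda\}.$$

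**Definition 1.2** ([LRSS25, AAS26])**.** An *$(\varepsilon,\delta)$-wrapper* is an algorithm with oracle access to $f$ that is $(\varepsilon,\delta)$-differentially private for every $f$. It has *locality* $\lambda$ if, for every $f$ and $S$, its output lies in $H_\lambda(S)$ with probability at least $1-\beta$.

Under every convex loss simultaneously, a point of $H_\lambda(S)$ is no worse than some model trained on all but $\lambda$ records. Locality therefore measures the price of privacy in data. The subject of this paper is how that price grows with the number $d$ of parameters.

### 1.1 Existing Results

In this survey we suppress $\varepsilon,\delta,\beta$, and take the range of $f$ to be the grid $\mathcal G=\{-X,\dots,X\}^d$.

For $d=1$, Linder, Raskhodnikova, Smith and Steinke [LRSS25] obtained locality $O(\log X)$ with pure privacy, which they showed to be optimal, and $2^{O(\log^*X)}$ with approximate privacy. Afzali, Ashtiani and Smith [AAS26] formulated the convex hull guarantee for general $d$ and constructed wrappers that meet it. The model and its feasibility are due to them. We have not compared our rates with theirs term by term, but Theorem 1.5 shows that no pure-private wrapper improves on ours by more than $O(\log^2d)$.

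When $f$ returns one of its input points, a wrapper must privately find a point in the convex hull of its input. This special case is a building block for learning halfspaces, and it already exhibits a large gap. With pure privacy, Beimel, Moran, Nissim and Stemmer [BMNS19] showed that $\approx d^4\log X$ points suffice and that $\Omega(d\log X)$ are needed (see also [KSS20]). With approximate privacy they obtained $d^{2.5}2^{O(\log^*X)}$.

**Question 1.3.** What is the optimal locality of a wrapper, as a function of $d$ and $X$?

### 1.2 Our Results

We answer Question 1.3 for pure privacy.

**Theorem 1.4 (Pure Privacy, Informal).** There is an $(\varepsilon,0)$-wrapper for $\mathcal G$-valued black boxes with locality $O\big(\frac{d^2}{\varepsilon}\log d\,\log(dX)+\frac d\varepsilon\log\frac1\beta\big)$.

**Theorem 1.5 (Lower Bound, Informal).** Let $\delta\le\varepsilon/d^2$. Every $(\varepsilon,\delta)$-wrapper has locality $\Omega\big(\frac d\varepsilon\min\{d\log (2X),\log\frac\varepsilon\delta\}\big)$. This holds even if the output need only be close to the affine span of $H_\lambda(S)$.

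Both bounds apply to finding a point in the convex hull. The pure-private sample complexity of that problem is thus $d^2\log X/\varepsilon$, up to $O(\log^2d)$.

Our second wrapper shows that the quadratic barrier of Theorem 1.5 is specific to pure privacy. Define the dilated hull
$$H^{\kappa}_\lambda(S)=f(S)+\kappa\cdot\operatorname{conv}\{\pm(f(T)-f(S)):T\subseteq S,\ |S\setminus T|\le\lambda\}.$$

**Theorem 1.6 (Approximate Privacy, Informal).** For every $\gamma\in(0,1]$ there is an $(\varepsilon,\delta)$-wrapper whose output is within distance $\gamma$ of $H^{O(d)}_\lambda(S)$, where $\lambda=\frac d{\varepsilon^2}\operatorname{polylog}\frac{dX}{\gamma\delta}$.

So in all norms at once, the error is $O(d)$ times the effect of deleting $\lambda$ records, apart from the tolerance $\gamma$. In any one Euclidean seminorm, which the wrapper need not know, the factor is $O(\sqrt d)$. For small $\gamma$, Theorem 1.5 shows that this $\lambda$ is optimal in $d$ up to logarithms. We do not determine the optimal locality for the *undilated* hull under approximate privacy.

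**Convexification.** We start from the method that Kaplan, Mansour, Stemmer and Tsfadia [KMST20] introduced for linear feasibility. They replace the level sets of a badly behaved score by their convex hulls, pay a factor $d+1$ for doing so, and privately optimize the resulting quasi-concave score over a finite domain. We convexify the outputs of the black box in the same way, and score a point by the number of deletions needed to expel it from the hull. By Helly's theorem, some point has score about $\lambda/(d+1)$.

**A Small Domain.** The domains of [BMNS19, KMST20] contain exact maximizers, and are built by Cramer's rule. Under pure privacy their size is what leads to $d^4\log X$. We show that score $\Omega(\lambda/d)$ is always attained by a point with denominator $(dX)^{O(\log d)}$. The idea is to delete records for as long as this shrinks the hull quickly. If the region of high score were still very thin, a few more deletions would shrink the hull quickly once again.

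**Convexifying Second Moments.** The first wrapper pays for the dimension twice, once in Helly's theorem and once in the size of the domain. To pay only once, we take the convex hull of the outer products of the outputs, and score covariance matrices instead of points. The score has sensitivity 1 and is convex with respect to the matrix geometric mean. Its regularized minimizer is stable enough that a Gaussian sample with this covariance is private. Where Helly's theorem intersects $d+1$ sub-datasets, matrix concentration needs only $O(\log d)$.

### 1.3 Other Related Work

Sample-and-aggregate [NRS07] also treats $f$ as a black box, but runs it on small parts of the data. Wrappers that evaluate $f$ on large subsets go back to [KL23], and their query complexity is studied in [LRSS25, SS26]. Our wrappers make exponentially many queries, and we make no claim about running time.

Several of our tools are borrowed. The noisy floor of Section 3 is from [LRSS25], and the score there is a multivariate form of the shifted inverse score of [FDY22]. Appendix A.1 selects constraints as in quantitative Steinitz theorems [BKP82, IN24]. Sampling from a Gaussian with a secret, stable covariance appears in [AKTVZ23, BHS23]. Geodesic convexity is standard in robust scatter estimation [Wie12]. The lower bound is a packing argument [HT10], applied to one vertex at a time.

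## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Throughout, $X\ge 1$ is an integer and $\varepsilon,\beta\in(0,1]$.

### 2.1 Preliminaries from Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if they satisfy the inequality of Definition 1.1 in both directions. We use basic composition and the following facts.

**Fact 2.1 (Group privacy).** If $\mathcal A$ is $(\varepsilon,\delta)$-differentially private and $S,S'$ are joined by $m$ neighboring steps, then $\Pr[\mathcal A(S)\in E]\le e^{m\varepsilon}(\Pr[\mathcal A(S')\in E]+\delta/\varepsilon)$.

**Fact 2.2** ([MT07])**.** Suppose $Q_S(y)$ changes by at most 1 between neighbors. Then sampling $y$ from a fixed finite set with probability proportional to $\exp(\varepsilon Q_S(y)/2)$ is $(\varepsilon,0)$-differentially private.

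### 2.2 Convex Hulls

**Fact 2.3.** The following hold in $\mathbb R^k$.

1. (Helly) Finitely many convex sets have a common point if every $k+1$ or fewer of them do.
2. (Carathéodory) A point of $\operatorname{conv}\mathcal P$ is a convex combination of at most $k+1$ points of $\mathcal P$.
3. (Minkowski–Radon) A convex body $K$ with centroid $0$ satisfies $-K\subseteq kK$.
4. (Cramer) Let $\mathcal P$ be a finite spanning set, and let $p_1,\dots,p_k\in\mathcal P$ maximize $|\det(p_1,\dots,p_k)|$. Then every point of $\operatorname{conv}\mathcal P$ equals $\sum_i u_ip_i$ for some $u\in[-1,1]^k$.

### 2.3 Positive Definite Matrices

For positive definite $M,N$, let
$$M\#N=M^{1/2}(M^{-1/2}NM^{-1/2})^{1/2}M^{1/2},\qquad \operatorname{dist}(M,N)=\|\ln(M^{-1/2}NM^{-1/2})\|_F .$$

**Fact 2.4** ([Bha07, Chapters 1, 4, 6])**.** Matrix inversion is convex with respect to $\preceq$. Moreover:

1. $\det(M\#N)=\sqrt{\det M\det N}$ and $M\#N\preceq (M+N)/2$.
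2. $M_0\#M_1+N_0\#N_1\preceq (M_0+N_0)\#(M_1+N_1)$.
3. $\|\ln(M\#N)\|_F^2\le\frac12\|\ln M\|_F^2+\frac12\|\ln N\|_F^2-\frac14\operatorname{dist}(M,N)^2$.

**Fact 2.5 (Matrix Chernoff [Tro12]).** Let $\Pi_1,\dots,\Pi_s$ be independent $D\times D$ matrices with $0\preceq\Pi_i\preceq I$ and $\sum_i\mathbb E\,\Pi_i\succeq\mu I$. Then $\sum_i\Pi_i\succeq\frac\mu2I$ with probability at least $1-De^{-\mu/8}$.

The next lemma is known (see [AKTVZ23, BHS23]). Appendix A.2 proves it with these constants.

**Lemma 2.6.** If $\delta\in(0,1)$ and $\operatorname{dist}(M,M')\le\varepsilon/(12\ln(2/\delta))$, then $\mathcal N(0,M)$ and $\mathcal N(0,M')$ are $(\varepsilon/2,\delta/2)$-close.

## 3 Convexifying a Black Box

Both wrappers first fix an integer $\ell$, the *floor*, and ignore all datasets with fewer than $\ell$ records.

**Definition 3.1.** For a dataset $T$, let $V(T)=\{f(U):U\subseteq T,\ |U|\ge\ell\}$ and $C(T)=\operatorname{conv}V(T)$. The *surplus* of $T$ is $|T|-\ell$.

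In the language of [KMST20], $C(T)$ is the level-$\ell$ set of the convexification of the score $z\mapsto\max\{|U|:U\subseteq T,\ f(U)=z\}$. We need just two properties. First, $V$ is monotone under inclusion. Second, $V(T)$ is nonempty whenever the surplus of $T$ is nonnegative.

**Claim 3.2.** Let $\Lambda\in\mathbb N$, $\zeta\in(0,1)$ and $\tau=\lceil\frac2\varepsilon\ln\frac2\zeta\rceil$. There is an $(\varepsilon/2,0)$-differentially private procedure $\mathrm{Floor}(\Lambda,\zeta)$ whose output $\ell$ satisfies $\Lambda+1\le|S|-\ell\le\Lambda+2\tau$ with probability at least $1-\zeta$.

*Proof.* Output $|S|-\Lambda-\tau+Z$, where $Z\in\mathbb Z$ has $\Pr[Z=z]\propto e^{-\varepsilon|z|/2}$. Changing $|S|$ by 1 changes each probability by a factor of at most $e^{\varepsilon/2}$. Also $\Pr[|Z|\ge\tau]\le2e^{-\varepsilon\tau/2}\le\zeta$. ∎

When this event holds we call the floor *good*. In that case $C(S)\subseteq H_{\Lambda+2\tau}(S)$.

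### 3.1 Defining a Score with Small Sensitivity

**Definition 3.3.** Fix $r\in\mathbb N$. Let $\operatorname{depth}_S(y)$ be the largest $j\in\{0,\dots,r\}$ such that $y\in C(S\setminus B)$ for every set $B$ with $|B|<j$.

In particular, $\operatorname{depth}_S(y)\ge1$ exactly when $y\in C(S)$.

**Claim 3.4.** If $S'=S\cup\{w\}$, then $\operatorname{depth}_S\le\operatorname{depth}_{S'}\le\operatorname{depth}_S+1$.

*Proof.* The first inequality is monotonicity. The second holds because $S\setminus B=S'\setminus(B\cup\{w\})$ for $w\notin S$. ∎

## 4 A Wrapper with Pure Privacy

In this section $f$ is $\mathcal G$-valued. To apply Fact 2.2 we need a small, fixed domain that contains a deep point. Let
$$A=2dX,\qquad L=16d^6A,\qquad h=\lfloor\log_2d\rfloor+1,\qquad q=2dL^h .$$

**Lemma 4.1.** If the surplus of $S$ is at least $15dr$, then some $y\in\frac1q\mathbb Z^d$ has $\operatorname{depth}_S(y)=r$.

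*Proof.*

**Choosing a sub-dataset.** For linearly independent $z_1,\dots,z_k\in\mathbb Z^d$, let $\operatorname{ind}(z_1,\dots,z_k)$ be the index of the lattice they generate inside $\mathbb Z^d\cap\operatorname{span}(z_1,\dots,z_k)$. The empty tuple has index 1. We use three properties.

- The index is at most $\prod_i\|z_i\|$, because every sublattice of $\mathbb Z^d$ has covolume at least 1 in its span.
- Passing to another integer basis of the same span multiplies the index by the absolute determinant of the change of basis.
- Appending an independent vector does not decrease the index, because the old quotient group embeds in the new one.

For $T$ of nonnegative surplus, let $\varphi(T)$ be the maximum of $A^k\operatorname{ind}(z_1,\dots,z_k)$ over all $k\ge 0$ and all independent $z_1,\dots,z_k\in V(T)-V(T)$. Since $\|z_i\|\le A$, we have $1\le\varphi(T)\le A^{2d}$.

Among the subsets of $S$ with nonnegative surplus, choose $T$ minimizing
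$$\log_A\varphi(T)+\frac{|S\setminus T|}{6r}.\tag{1}$$
Comparison with $S$ gives $|S\setminus T|\le12dr$, so $T$ has surplus at least $3dr$. By monotonicity, it suffices to find a point of $\frac1q\mathbb Z^d$ that lies in $C(T\setminus B)$ for all $|B|\le r$.

**Coordinates.** Let $z_1,\dots,z_k$ attain $\varphi(T)$. By the third property, $k=\dim C(T)$. If $k=0$, then all the sets $C(T\setminus B)$ equal the same integer point and we are done.

Otherwise fix $x_0\in V(T)$, and identify $x_0+\sum_i\xi_iz_i$ with $\xi\in\mathbb R^k$. From now on, norms and inner products refer to these coordinates. By maximality, any $k$ vectors of $V(T)-V(T)$ have determinant at most 1 in absolute value. The standard basis vectors belong to this set, and therefore:
$$\text{every minor of a matrix with columns in }V(T)-V(T)\text{ is at most 1 in absolute value.}\tag{2}$$
In particular, $C(T)-C(T)\subseteq\square$, where $\square=[-1,1]^k$.

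**The deep region.** Let
$$K=\bigcap_{B\subseteq T,\ |B|\le r}\Big(C(T\setminus B)+\tfrac1q\square\Big).$$
Deleting $k+1$ such sets $B$ leaves a nonnegative surplus. By Helly's theorem the sets $C(T\setminus B)$ have a common point, so $K$ is a convex body. Let $c$ be its centroid.

Each polytope $C(T\setminus B)+\frac1q\square$ is defined by finitely many inequalities $\langle p,x-c\rangle\le1$. Let $\mathcal P$ collect all these vectors $p$, and let $B_p$ be a set $B$ that gives rise to $p$. Then $P=\operatorname{conv}\mathcal P$ is the polar body of $K-c$, and Fact 2.3(3) gives $-P\subseteq kP$.

Let $G$ be a $k\times k$ matrix with rows in $\mathcal P$ and maximal absolute determinant. By Fact 2.3(4), every $p\in P$ equals $G^\top u$ for some $u\in\square$. Let $n(\theta)$ be the number of singular values of $G$ that exceed $\theta$. Large singular values correspond to directions in which $K$ is thin. The following claim, proved in Appendix A.1, is where the minimality of $T$ enters.

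**Claim 4.2.** For every $\theta\ge1$, we have $n(L\theta)\le n(\theta)/2$.

**Rounding.** Since $n(1)\le d<2^h$, the claim gives $\|G\|\le L^h$. Hence $\|p\|_1\le kL^h\le q/2$ for all $p\in\mathcal P$. It follows that for each $B$,
$$c+\tfrac2q\square\subseteq K\subseteq C(T\setminus B)+\tfrac1q\square.$$
Comparing support functions gives $c+\frac1q\square\subseteq C(T\setminus B)$. This cube contains a point $\xi\in\frac1q\mathbb Z^k$, and $y=x_0+\sum_i\xi_iz_i$ is as required. ∎

### 4.1 The Algorithm

> **Algorithm $\mathcal A_{\rm PureWrapper}$**
>
> (i) Let $\mathcal Y=\frac1q\mathbb Z^d\cap[-X,X]^d$ and $r=\lceil\frac4\varepsilon\ln(2|\mathcal Y|/\beta)\rceil$.
>
> (ii) Compute $\ell\leftarrow\mathrm{Floor}(15dr,\beta/2)$.
>
> (iii) Output $y\in\mathcal Y$ with probability proportional to $\exp(\varepsilon\operatorname{depth}_S(y)/4)$.

**Theorem 4.3 (Restatement of Theorem 1.4).** $\mathcal A_{\rm PureWrapper}$ is an $(\varepsilon,0)$-wrapper with locality
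$$\lambda=O\Big(\frac d\varepsilon\Big(d\log(2d)\log(2dX)+\log\frac2\beta\Big)\Big).$$

*Proof.*

**Utility.** The floor is good with probability at least $1-\beta/2$. In that case Lemma 4.1 gives a point of depth $r$. It belongs to $\mathcal Y$ because $C(S)\subseteq[-X,X]^d$. So the output has depth 0 with probability at most $|\mathcal Y|e^{-\varepsilon r/4}\le\beta/2$. Any other output lies in $C(S)\subseteq H_{15dr+2\tau}(S)$. The bound follows from $\ln|\mathcal Y|=d\ln(2qX+1)=O(d\log(2d)\log(2dX))$.

**Privacy.** Step (ii) is $(\varepsilon/2,0)$-private by Claim 3.2. For each fixed $\ell$, so is step (iii), by Claim 3.4 and Fact 2.2. ∎

## 5 A Wrapper with Nearly Linear Locality

Here $f$ may take arbitrary real values in $[-X,X]^d$, and $\delta\in(0,1)$. After dividing both $f$ and $\gamma$ by $X\sqrt d$, we may assume that $\|f\|\le1$. Let $D=d+1$ and write $\hat x=(1,x)\in\mathbb R^D$, where the new coordinate has index 0. The parameters are
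$$m=\lceil\log_2(4/\beta)\rceil,\qquad a=\sqrt{2\ln(4m/\beta)},\qquad \kappa=28\sqrt D(\sqrt D+a),\qquad \rho=\Big(\frac{\gamma}{2\kappa}\Big)^2,\qquad\Gamma=\ln\frac1\rho,$$
$$R=\frac{144\,m\ln^2(2/\delta)}{\varepsilon^2},\qquad W=8R\Gamma,\qquad s=\lceil32\ln(2D)\rceil,\qquad\Lambda=\lceil2sWD\Gamma\rceil .$$
Note that $\Gamma\ge8$.

### 5.1 Defining a Convex Score with Small Sensitivity

**Definition 5.1.** For $T$ of nonnegative surplus, let
$$\mathcal C(T)=\rho I+\operatorname{conv}\{\hat x\hat x^\top:x\in V(T)\}.$$
For positive definite $M,N$, let $\psi(M,N)=\ln\det(M+N)-\ln\det N$. The *excess* of $M$ over $T$ is $\operatorname{ex}(M,T)=\min_{N\in\mathcal C(T)}\psi(M,N)$. For $S$ of nonnegative surplus, let
$$\Phi_S(M)=\max_{T\subseteq S,\ |T|\ge\ell}\big[W\operatorname{ex}(M,T)-|S\setminus T|\big]-\tfrac W2\ln\det M+R\|\ln M\|_F^2 .\tag{3}$$

The first term penalizes $M$ if a few deletions leave it much larger than the second moments of the remaining outputs. The second term rewards $M$ for being large.

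Since $\psi(M,N)=\ln\det(I+M^{1/2}N^{-1}M^{1/2})$, the function $\psi$ is nonnegative and decreasing in $N$. The excess can only grow when $T$ shrinks. Every $N\in\mathcal C(T)$ satisfies $\rho I\preceq N\preceq3I$.

**Claim 5.2.** $\Phi_S(M_0\#M_1)\le\frac12\Phi_S(M_0)+\frac12\Phi_S(M_1)-\frac R4\operatorname{dist}(M_0,M_1)^2$.

*Proof.* Fix $T$, and let $N_i$ attain $\operatorname{ex}(M_i,T)$. The matrix $(N_0+N_1)/2$ lies in $\mathcal C(T)$ and dominates $N_0\#N_1$. By Fact 2.4(1,2),
$$\operatorname{ex}(M_0\#M_1,T)\le\psi(M_0\#M_1,N_0\#N_1)\le\tfrac12\psi(M_0,N_0)+\tfrac12\psi(M_1,N_1).$$
This convexity is preserved by the maximum in (3). Fact 2.4(1,3) handles the other two terms. ∎

The maximum in (3) is nonnegative, as one sees by taking $T=S$. Thus $\Phi_S$ is continuous and tends to infinity with $\|\ln M\|_F$. By Claim 5.2 it has a unique minimizer, which we denote by $M_S$. We first show that $M_S$ is neither too large nor too small.

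**Lemma 5.3.** If $S$ has surplus at least $\Lambda$, then $M=M_S$ satisfies:

1. $\rho I\preceq M\preceq3I$;
2. $M\preceq3N$ for some $N\in\mathcal C(S)$;
3. $M_{00}\ge1/(64D)$.

*Proof.* For each $T$, fix a matrix $N_T$ attaining $\operatorname{ex}(M,T)$. Replacing $\operatorname{ex}(\cdot,T)$ by $\psi(\cdot,N_T)$ in (3) can only increase the objective, and does not change it at $M$. So $M$ also minimizes a maximum of finitely many smooth functions. Hence some convex combination of the gradients of the active functions vanishes. That is, there is a distribution on the sets $T$ attaining the maximum in (3) for which
$$W\,\mathbb E(M+N_T)^{-1}-\tfrac W2M^{-1}+2RM^{-1}\ln M=0 .$$
Let $\tilde N_T=M^{-1/2}N_TM^{-1/2}$ and $\Pi_T=(I+\tilde N_T)^{-1}$. Multiplying by $M^{1/2}$ on both sides gives
$$\mathbb E\,\Pi_T=\frac12I-\frac{\ln M}{4\Gamma}.\tag{4}$$

*Item 1.* Let $\mu$ be an eigenvalue of $M$. Evaluating (4) at its eigenvector, and using $\rho I\preceq N_T\preceq3I$, gives
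$$\frac\mu{\mu+3}\le\frac12-\frac{\ln\mu}{4\Gamma}\le\frac\mu{\mu+\rho}.$$
The left inequality fails if $\mu>3$, and the right one fails if $\mu<\rho$. This proves Item 1. It also gives $\|\ln M\|\le\Gamma$, so (4) yields $\frac14I\preceq\mathbb E\,\Pi_T\preceq\frac34I$.

*Item 2.* By convexity of inversion, $(I+\mathbb E\tilde N_T)^{-1}\preceq\frac34I$. Hence $\mathbb E\tilde N_T\succeq\frac13I$, and $N=\mathbb EN_T\in\mathcal C(S)$ is as required.

*Item 3.* For any $M\preceq3I$ we have $\operatorname{ex}(M,T)\le D\ln(1+3/\rho)\le2D\Gamma$. Since the maximum in (3) is nonnegative,
$$\text{if }M\preceq3I,\text{ then every maximizer }T\text{ in (3) has }|S\setminus T|\le2WD\Gamma\le\Lambda/s.\tag{5}$$
By Fact 2.5 with $\mu=s/4$, there are maximizers $T_1,\dots,T_s$ with $\sum_i\Pi_{T_i}\succeq\frac s8I$. By (5), their intersection has nonnegative surplus. So the point $x=f(\bigcap_iT_i)$ lies in every $V(T_i)$.

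Fix $T=T_i$, and let $Y=N_T^{-1}-(M+N_T)^{-1}\succeq0$. The gradient of $\psi(M,\cdot)$ at $N_T$ is $-Y$. Since $N_T$ is optimal and $\rho I+\hat x\hat x^\top\in\mathcal C(T)$,
$$\hat x^\top Y\hat x\le\operatorname{tr}\big(Y(\rho I+\hat x\hat x^\top)\big)\le\operatorname{tr}(YN_T)\le D.$$
Moreover, $M^{1/2}YM^{1/2}=\tilde N_T^{-1}(I+\tilde N_T)^{-1}\succeq\Pi_T^2$. Thus $v=M^{-1/2}\hat x$ satisfies $\|\Pi_{T_i}v\|\le\sqrt D$ for all $i$, and
$$\tfrac s8\|v\|\le\Big\|\sum_i\Pi_{T_i}v\Big\|\le s\sqrt D .$$
Finally, by Cauchy–Schwarz, $1=\hat x_0\le\sqrt{M_{00}}\,\|v\|\le8\sqrt{DM_{00}}$. ∎

We now show that $M_S$ is stable.

**Lemma 5.4.** If $S$ has surplus at least $\Lambda$ and $S'=S\cup\{w\}$, then $\operatorname{dist}(M_S,M_{S'})\le1/\sqrt R$.

*Proof.* We first show that $0\le\Phi_S(M)-\Phi_{S'}(M)\le1$ whenever $M\preceq3I$. The upper bound holds because every subset of $S$ is a subset of $S'$ with one more deletion.

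For the lower bound, let $T'$ be a maximizer for $S'$, and let $T=T'\setminus\{w\}$. By (5), $|S\setminus T|\le|S'\setminus T'|\le\Lambda$, so $|T|\ge\ell$. Also $\operatorname{ex}(M,T)\ge\operatorname{ex}(M,T')$. So $T$ does at least as well for $S$ as $T'$ does for $S'$.

By Claim 5.2 and the optimality of $M_S$,
$$\Phi_S(M_{S'})-\Phi_S(M_S)\ge\tfrac R2\operatorname{dist}(M_S,M_{S'})^2,$$
and the same holds with $S$ and $S'$ exchanged. Both minimizers are at most $3I$ by Lemma 5.3. Adding the two inequalities therefore gives $R\operatorname{dist}(M_S,M_{S'})^2\le1$. ∎

### 5.2 The Algorithm

> **Algorithm $\mathcal A_{\rm GaussWrapper}$**
>
> (i) Compute $\ell\leftarrow\mathrm{Floor}(\Lambda,\min\{\beta/4,\delta/2\})$. If $|S|<\ell$, output $0$.
>
> (ii) Compute $M_S$, and draw $m$ independent samples from $\mathcal N(0,M_S)$.
>
> (iii) Let $g$ be the sample with the largest $|g_0|$. Output $y=(g_1,\dots,g_d)/g_0$.

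**Theorem 5.5 (Restatement of Theorem 1.6).** $\mathcal A_{\rm GaussWrapper}$ is an $(\varepsilon,\delta)$-wrapper for black boxes with values in $[-X,X]^d$. There is a
$$\lambda=O\Big(\frac{d\log(2d)}{\varepsilon^2}\,\log^2\frac{2dX}{\gamma\beta}\,\log^2\frac2\delta\,\log\frac2\beta\Big)$$
such that for every $f$, every $S$ and every fixed matrix $F$ with $d$ columns, both of the following hold with probability at least $1-\beta$.

1. The output $y$ is within distance $\gamma$ of $H_\lambda^\kappa(S)$, where $\kappa=O(d+\sqrt{d\log(2/\beta)})$.
2. With $T$ ranging over the subsets of $S$ with $|S\setminus T|\le\lambda$,
$$\|F(y-f(S))\|\le O\big(\sqrt{d\log(2/\beta)}\big)\max_{T}\|F(f(T)-f(S))\|+\gamma\|F\|_F .$$

*Proof.* Take $\lambda=\Lambda+2\tau$. Both guarantees are invariant under the rescaling of $f$ and $\gamma$.

**Utility.** The floor is good except with probability $\beta/4$. Assume that it is, and write $M=M_S$. For a matrix $F$, let $\hat F=[-Ff(S)\mid F]$. Then $\hat F\hat x=F(x-f(S))$ and $\hat Fg/g_0=F(y-f(S))$. Lemma 5.3(2) gives
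$$\sqrt{\operatorname{tr}(\hat FM\hat F^\top)}\le\sqrt3\Big(\max_{x\in V(S)}\|F(x-f(S))\|+\sqrt{2\rho}\,\|F\|_F\Big).\tag{6}$$

A standard Gaussian has absolute value at least $1/2$ with probability more than $1/2$. By Lemma 5.3(3), $|g_0|\ge1/(16\sqrt D)$ except with probability $2^{-m}\le\beta/4$.

A sample from $\mathcal N(0,\Sigma)$ has norm at most $\sqrt{\operatorname{tr}\Sigma}+a\sqrt{\|\Sigma\|}$, except with probability $e^{-a^2/2}=\beta/(4m)$. So except with probability $\beta/2$, all $m$ samples satisfy
$$\|M^{-1/2}g\|\le\sqrt D+a\qquad\text{and}\qquad\|\hat Fg\|\le(1+a)\sqrt{\operatorname{tr}(\hat FM\hat F^\top)}.$$
The second bound and (6) give Item 2.

For Item 1, combine the first bound with Cauchy–Schwarz, and apply (6) to the row vector $u^\top$. For all $u\in\mathbb R^d$ simultaneously, this gives
$$\langle u,y-f(S)\rangle\le\kappa\max_{x\in V(S)}|\langle u,x-f(S)\rangle|+\gamma\|u\| .$$
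The right-hand side is the support function of the $\gamma$-neighborhood of $\kappa\operatorname{conv}(\pm(V(S)-f(S)))$, and Item 1 follows.

**Privacy.** Fix an input $S$ and a neighbor $S'$. Except with probability $\delta/2$, the floor is good for $S$, and then both datasets have surplus at least $\Lambda$.

Fix such an $\ell$. The $m$ samples form one Gaussian vector with a block-diagonal covariance. By Lemma 5.4, the two covariances are at distance at most $\sqrt{m/R}=\varepsilon/(12\ln(2/\delta))$. By Lemma 2.6, the two outputs are $(\varepsilon/2,\delta/2)$-close. The probability of each $\ell$ changes by a factor of at most $e^{\varepsilon/2}$, so summing over $\ell$ gives $(\varepsilon,\delta)$-privacy. ∎

## 6 The Lower Bound

We split the data among $d/2$ secret vertices. A point near their affine span reveals one of them to anyone who knows the others, so each vertex needs many records of its own.

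**Theorem 6.1 (Restatement of Theorem 1.5).** Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $\gamma\le1/(4d^2X)$. Suppose an $(\varepsilon,\delta)$-wrapper for $\mathcal G$-valued black boxes outputs, with probability at least $1/2$, a point within distance $\gamma$ of the affine span of $H_\lambda(S)$. Then
$$\lambda\ge k\Big(\frac{\mu-\ln(2d)}\varepsilon-1\Big),\qquad\text{where }\mu=\min\Big\{\frac d2\ln(2X+1),\ \ln\frac\varepsilon\delta\Big\}.$$
In particular, $\lambda=\Omega(d\mu/\varepsilon)$ when $\delta\le\varepsilon/d^2$ and $d$ exceeds an absolute constant.

*Proof.* Let $m=\lfloor\lambda/k\rfloor+1$. Draw $v_1,\dots,v_k$ independently and uniformly from $\{-X,\dots,X\}^{d-k}$, and let $S=\{(i,j,v_i):i\in[k],\ j\in[m]\}$. On a nonempty dataset, $f$ finds the lexicographically first record $(i,j,v)$ and returns $(e_i,v)\in\mathcal G$.

Since $|S|>\lambda$, every point in the affine span of $H_\lambda(S)$ has the form $(\alpha,\sum_l\alpha_lv_l)$ with $\sum_l\alpha_l=1$. Say that $y$ *exposes* $v_i$ if it is within distance $\gamma$ of such a point with $\alpha_i\ge1/k$. A successful output exposes some vertex. So for some fixed $i$, the output exposes $v_i$ with probability at least $1/(2k)$.

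Given $y$ and the other vertices, at most one value of $v_i$ is exposed. To see this, suppose that $v_i$ and $v_i'$ are exposed through $\alpha$ and $\alpha'$, and put $v_l'=v_l$ for $l\ne i$. Then $\|\alpha-\alpha'\|\le2\gamma$, and
$$\alpha_i(v_i-v_i')=\Big(\sum_l\alpha_lv_l-\sum_l\alpha_l'v_l'\Big)-\sum_l(\alpha_l-\alpha_l')v_l' .$$
Hence $\|v_i-v_i'\|_\infty\le k(2\gamma+2\gamma\sqrt kX)<1$, and so $v_i=v_i'$.

Now delete the $m$ records that hold $v_i$. The output becomes independent of $v_i$, so it exposes $v_i$ with probability at most $(2X+1)^{-d/2}$. Apply Fact 2.1 for each choice of the vertices, and average:
$$\frac1{2k}\le e^{m\varepsilon}\Big((2X+1)^{-d/2}+\frac\delta\varepsilon\Big)\le2e^{m\varepsilon-\mu}.$$
Thus $m\varepsilon\ge\mu-\ln(2d)$. The theorem follows because $\lambda\ge k(m-1)$. ∎

**Corollary 6.2.** Consider finding, with pure privacy and success probability $2/3$, a point in the convex hull of $n$ points of $\mathcal G$. Here neighboring inputs differ by replacing one point. For large $d$, the optimal $n$ is $\Omega(d^2\log(2X)/\varepsilon)$ and $O(d^2\log d\,\log(dX)/\varepsilon)$.

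*Proof.* For the upper bound, tag each point with its position, and let $f$ return the first point of its input. Apply Theorem 4.3 with $\varepsilon/2$ and $n>\lambda$.

For the lower bound, divide the $n$ points among the vertices $(e_i,v_i)$, with at most $m=\lceil n/k\rceil$ on each. Repeat the proof of Theorem 6.1, replacing the copies of vertex $i$ by a fixed point instead of deleting them. ∎

## 7 Open Questions

The main case left open is the undilated hull under approximate privacy, when $\delta$ is much larger than $X^{-d}$. There our bounds are $\Omega(\frac d\varepsilon\log\frac\varepsilon\delta)$ and $\approx\frac{d^2}\varepsilon\log X$. Theorem 1.6 shows that a superlinear lower bound in $d$ cannot come from closeness to the affine span alone.

In Theorem 1.6, we do not know whether $1/\varepsilon^2$ can be improved to $1/\varepsilon$, or whether $\operatorname{polylog}X$ can be replaced by a function of $\log^*X$. Finally, a factor $\log^2d$ separates Theorems 1.4 and 1.5.

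## A Missing Proofs

### A.1 Proving Claim 4.2

We keep the notation of Lemma 4.1. Let $t=n(\theta)$ and $t'=n(L\theta)$. We may assume $t\ge1$. Let $E$ and $E'$ be the spans of the top $t$ and top $t'$ right singular vectors of $G$, and let $\pi$ be the orthogonal projection onto $E$. We will find $3tr$ deletions that reduce $\log_A\varphi$ by at least $t'$.

**Selecting few constraints.** Choose $p_1,\dots,p_t\in\mathcal P$ whose projections have maximal absolute determinant in $E$. Since $-P\subseteq kP$, the vector $\bar p=-\frac1{kt}\sum_ip_i$ lies in $P$. By Carathéodory's theorem in $E$, the vector $\pi\bar p$ is a convex combination of the projections of at most $t+1$ vectors of $\mathcal P$.

Altogether we have selected at most $2t+1\le3t$ vectors $p$. Obtain $T'$ from $T$ by deleting all their sets $B_p$. Then $|T\setminus T'|\le3tr\le3dr$, so $T'$ has nonnegative surplus.

**The remaining outputs are thin along $E'$.** Let $x\in V(T')$ and $z=x-c$. Then $z\in2\square$, so $\|z\|\le2\sqrt k$. Every $p=G^\top u\in P$ satisfies $\|p-\pi p\|\le\theta\sqrt k$, and therefore
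$$|\langle p-\pi p,z\rangle|\le2k\theta.\tag{7}$$

Each selected $p$ has $\langle p,z\rangle\le1$, because $x\in C(T\setminus B_p)$. By (7), $\langle\pi p,z\rangle\le3k\theta$. Taking the convex combination gives $\langle\pi\bar p,z\rangle\le3k\theta$, which means that $\sum_i\langle\pi p_i,z\rangle\ge-3k^2t\theta$. Each summand is at most $3k\theta$, so $|\langle\pi p_i,z\rangle|\le6k^3\theta$ for all $i$.

Fact 2.3(4) in $E$, together with (7), now gives $|\langle p,z\rangle|\le8k^4\theta$ for every $p\in P$. In particular, $\|Gz\|\le8k^{4.5}\theta$. The singular values of $G$ on $E'$ exceed $L\theta$. So for every unit vector $v\in E'$ and every $w\in V(T')-V(T')$,
$$|\langle v,w\rangle|\le\frac{\|Gw\|}{L\theta}\le\frac{16k^{4.5}}L.\tag{8}$$

**The potential drops.** Let $w_1,\dots,w_{k'}$ attain $\varphi(T')$. Complete them to a basis of $\mathbb R^k$ using $k-k'$ standard basis vectors, and let $Z$ be the matrix with these columns. By the properties of the index,
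$$\varphi(T')\le A^{k'-k}\,|\det Z|\,\varphi(T).$$

Let $j=t'-(k-k')$. We show that $|\det Z|\le A^{-j}$. If $j\le0$, this follows from (2).

If $j>0$, then $E'$ has a $j$-dimensional subspace orthogonal to the added columns. By (8), its unit vectors $v$ satisfy $\|Z^\top v\|\le16k^5/L$. So the $j$ smallest singular values of $Z$ are at most $16k^5/L$. The product of the other $k-j$ is the operator norm of the matrix of $(k-j)\times(k-j)$ minors of $Z$. By (2), this is at most $\binom kj\le k^j$. Therefore $|\det Z|\le(16k^6/L)^j\le A^{-j}$.

In both cases $\varphi(T')\le A^{-t'}\varphi(T)$. Since $T$ minimizes (1), we conclude that $t'\le3tr/(6r)=t/2$. ∎

### A.2 Proving Lemma 2.6

Let $\Delta=\varepsilon/(12\ln(2/\delta))\le1$. Let $e^{l_i}$ be the eigenvalues of $M^{1/2}M'^{-1}M^{1/2}$, so that $\|l\|\le\Delta$. Under $\mathcal N(0,M)$, the logarithm of the density ratio is distributed as
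$$\frac12\sum_i\big((e^{l_i}-1)g_i^2-l_i\big)\le\frac{\Delta^2}2+\sum_ib_i(g_i^2-1).$$
Here the $g_i$ are independent standard Gaussians, and $b_i=(e^{l_i}-1)/2$ satisfies $\|b\|\le\Delta$.

For $|u|\le1/4$ we have $\mathbb Ee^{u(g_i^2-1)}\le e^{2u^2}$. Take $u=b_i/(4\Delta)$ and apply Markov's inequality. The last sum then exceeds $4\Delta(\frac18+\ln\frac2\delta)$ with probability at most $\delta/2$. Outside this event, the logarithm of the ratio is at most $6\Delta\ln(2/\delta)=\varepsilon/2$. Exchanging $M$ and $M'$ gives the other direction. ∎
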